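\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3cm,right=2.8cm,top=3.1cm,bottom=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title[Multi-point Brascamp--Lieb inequalities]
{Lower bounds for multi-point Brascamp--Lieb inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cordero-Erausquin, Livshyts and Rotem used a rotation trick to strengthen the
Brascamp--Lieb variance inequality for even potentials and even functions: the
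Hessian may be replaced by the sum of its values at two independent points.
Without symmetry the same argument gives the constant $2$. We show that with
three points there is no universal constant. Over all dimensions and all
potentials of condition number at most $\kappa$, the best constant in the
$k$-point inequality has the trivial order $k\kappa$ for every $k\ge3$. In
large dimension $n$, with $k\ge3$ fixed and no restriction on $\kappa$, it is at
least $\exp(c\sqrt{\log n})$ and at most polynomial in $n$. For even potentials
and even functions the same lower bounds hold when $k\ge4$. For even potentials
and $k=3$ we do not decide the inequality, but we show that the conditional
variance estimate behind the trick fails by a factor of at least
$c\log n/\log\log n$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

By a \emph{potential} we mean a $C^2$ function $V:\RR^n\to\RR$ with positive
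definite Hessian and $\int e^{-V}<\infty$. Write $\mu$ for the probability
measure with density proportional to $e^{-V}$. The variance inequality of
Brascamp and Lieb \cite{BL76} asserts that
\begin{equation}\label{eq:BL}
\var_\mu f\le\int\left\langle(\nabla^2V)^{-1}\nabla f,\nabla f\right\rangle\dd\mu .
\end{equation}
Here and below, test functions $f$ belong to $C^1(\RR^n)\cap L^2(\mu)$. In this
note we construct examples which limit how far a recent strengthening of
\eqref{eq:BL} can be pushed.

Several improvements of \eqref{eq:BL} are known when $V$ and $f$ are even. If
$\nabla^2V\succeq\id$, the Poincar\'e inequality holds for even functions with
constant $1/2$ \cite{BL75,CEFM}. For radial $V$, Cordero-Erausquin and Rotem
\cite{CR} added a scalar matrix to the Hessian; see \cite{AKU} for
non-Euclidean versions. For smooth even $V$, Kolesnikov and Ulivelli \cite{KU}
added the matrix $\nabla V\otimes\nabla V/\langle\nabla V,x\rangle$, using the
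log-Brunn--Minkowski inequality from \cite{OpenAI}. Cordero-Erausquin, Livshyts
and Rotem \cite{CLR} found a correction of another kind, namely the Hessian at
a second, random, point.

To state their result, let $X_1,X_2,\dots$ be independent with law $\mu$, and
for $k\ge1$ put
\[
H_k(x)=\EE\left(\nabla^2V(x)+\nabla^2V(X_2)+\dots+\nabla^2V(X_k)\right)^{-1},
\]
where the inverse is taken before the expectation. Let $\Gamma_k(V)$ be the
smallest $\Gamma$ such that the \emph{$k$-point inequality}
\begin{equation}\label{eq:k-point}
\var_\mu f\le\Gamma\int\langle H_k\nabla f,\nabla f\rangle\dd\mu
\end{equation}
holds for all $f$. For even $V$, let $\Gamma_k^e(V)$ be the smallest constant
which works for all even $f$. Gaussian measures have $\Gamma_k=k$ and
$\Gamma_k^e=k/2$, and \eqref{eq:BL} says that $\Gamma_1(V)\le1$. Theorem 1.7 of
\cite{CLR} is the bound $\Gamma_2^e(V)\le1$. Its proof adapts a rotation trick
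from \cite{BL75}, and also gives $\Gamma_2(V)\le2$ for every potential (see
Proposition \ref{prop:two}).

Each additional point would be a further gain. Indeed, by convexity of the
matrix inverse, the matrices
\[
M_k=k\int H_k\dd\mu=\EE\Big(\frac1k\sum_{i=1}^k\nabla^2V(X_i)\Big)^{-1}
\]
decrease with $k$. When the Hessian is bounded above and away from zero they
converge to $(\int\nabla^2V\dd\mu)^{-1}$, which is the Cram\'er--Rao
\emph{lower} bound for the covariance of $\mu$. Inequality \eqref{eq:BL} gives
$\cov(\mu)\preceq M_1$, and the rotation trick gives $\cov(\mu)\preceq M_2$. It
is natural to ask whether \eqref{eq:k-point} holds for every $k$, with a
constant depending on $k$ alone.

Define the condition number $\kappa(V)$ as the smallest $\kappa$ such that
$\alpha\id\preceq\nabla^2V\preceq\kappa\alpha\id$ on $\RR^n$ for some
$\alpha>0$. Since $\nabla^2V(y)\preceq\kappa(V)\nabla^2V(x)$ for all $x$ and
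$y$, inequality \eqref{eq:BL} trivially gives
\begin{equation}\label{eq:trivial}
\Gamma_k(V)\le k\,\kappa(V).
\end{equation}
In Section \ref{sec:failure} we prove that from three points on, the trivial
bound is sharp.

\begin{theorem}\label{thm:kappa}
There are absolute constants $c,C>0$ with the following property. For every
$\kappa\ge1$ there exist a smooth potential $V$ and a smooth even potential
$W$, each of condition number at most $\kappa$ and in dimension at most
$\exp(C\log^2(2\kappa))$, such that
\[
\Gamma_k(V)\ge c\,k\kappa\quad\text{for all }k\ge3,
\qquad
\Gamma_k^e(W)\ge c\,k\kappa\quad\text{for all }k\ge4 .
\]
Both lower bounds are witnessed by $f(x)=\cos x_1$.
\end{theorem}

This is a high-dimensional phenomenon. Let $\Gamma_k(n)$ be the supremum of
$\Gamma_k(V)$ over all potentials on $\RR^n$, and let $\Gamma_k^e(n)$ be the
supremum of $\Gamma_k^e(V)$ over the even ones.

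\begin{theorem}\label{thm:dimension}
For fixed $k\ge3$ and fixed $k\ge4$, respectively,
\[
\liminf_{n\to\infty}\frac{\log\Gamma_k(n)}{\sqrt{\log n}}\ge\sqrt{2\log\frac k2},
\qquad
\liminf_{n\to\infty}\frac{\log\Gamma_k^e(n)}{\sqrt{\log n}}\ge\sqrt{2\log\frac k3}.
\]
On the other hand, $\Gamma_k(n)\le Ck^2n^2\log(2n)$ for all $k$ and $n$, where
$C$ is an absolute constant.
\end{theorem}

The upper bound is proved in Section \ref{sec:upper}. Its case $n=1$ and
tensorization of the variance give $\Gamma_k(V)\le Ck^2$ for every product
measure, so the examples cannot be products.

\medskip

In Section \ref{sec:three} we turn to the remaining case of three points and an
even potential. Consider the quantity
\[
P_k(\mu)=\EE\var\left(\langle X_1,e_1\rangle\mid X_2-X_1,\dots,X_k-X_1\right).
\]
For even $V$ and $f(x)=x_1$, the rotation trick consists of two steps:
\begin{equation}\label{eq:steps}
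\frac12\var_\mu(x_1)=P_2(\mu),
\qquad
P_k(\mu)\le\int\langle H_ke_1,e_1\rangle\dd\mu .
\end{equation}
The second is used with $k=2$, but holds for every $k$ and every potential. The
first has no three-point analogue, even up to a constant.

\begin{theorem}\label{thm:three}
There is an absolute constant $C$ such that for every $n\ge3$ some smooth even
potential on $\RR^n$ satisfies
\[
P_3(\mu)\le C\,\frac{\log\log n}{\log n}\,\var_\mu(x_1).
\]
\end{theorem}

These results have a statistical meaning. Suppose that we observe
$z+X_1,\dots,z+X_k$ and want to estimate $z_1$. Then $P_k(\mu)$ is the mean
squared error of the best translation-equivariant estimator, introduced by
Pitman \cite{Pitman}; see also \cite{KYBM}. The sample mean, corrected for
bias, has error $\var_\mu(x_1)/k$, so by \eqref{eq:steps} it is optimal for two
samples from an even law. The closest precedent we know for a break between two
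and three points is the theorem of Kagan, Linnik and Rao \cite{KLR}: on the
line, and for $k\ge3$, the sample mean is optimal only for Gaussian laws.
Theorem \ref{thm:three} shows that three samples from an even log-concave law
can beat the sample mean by an arbitrarily large factor.

All our examples come from one construction, given in Section \ref{sec:tree}.
Informally, a new coordinate $t$ is tied by a stiff penalty to a normalized sum
$m^{-1/2}\sum_j\psi(t^j)$ of old coordinates. For large $m$ this costs almost
no convexity, and $t$ is again nearly a standard Gaussian. A displacement which
is cheap for the Hessians at $k$ points must be almost tangent to the
constraint at each of them. If $\psi$ is close to the normalized Hermite
polynomial of degree $d\ge2$, then the $k$ gradients of the sum are nearly
orthogonal and have squared length about $d$. Hence moving $t$ costs $k/d$
times as much as moving an old coordinate, while the variance is unchanged. We
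then iterate. In general we may take $d=2$, but an even potential requires an
odd $\psi$, and so $d=3$.

Two questions are left open. We do not know whether $\Gamma_3^e(n)$ is bounded
in $n$, and we have not closed the gap between the lower and upper bounds in
Theorem \ref{thm:dimension}.

\section{Preliminaries}\label{sec:prelim}

We first recall the rotation trick in the language of conditioning. The proof of
the two bounds on $\Gamma_2$ is that of \cite[Section 7]{CLR}.

\begin{proposition}\label{prop:two}
Every potential satisfies $\Gamma_2(V)\le2$ and the inequality in
\eqref{eq:steps}. Every even potential satisfies $\Gamma_2^e(V)\le1$ and the
identity in \eqref{eq:steps}.
\end{proposition}

\begin{proof}
Given $X_1+X_2=u$, the vector $X_1$ has potential $V(x)+V(u-x)$, and
$f(X_1)-f(X_2)$ has mean zero by exchangeability. Write
$S=\nabla^2V(X_1)+\nabla^2V(X_2)$. Applying \eqref{eq:BL} to the conditional
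law, we get
\[
2\var_\mu f=\EE\left(f(X_1)-f(X_2)\right)^2
\le\EE\left|S^{-1/2}\left(\nabla f(X_1)+\nabla f(X_2)\right)\right|^2 .
\]
The right side is at most $4\int\langle H_2\nabla f,\nabla f\rangle\dd\mu$. If
$V$ and $f$ are even, the mixed term changes sign under $X_2\mapsto-X_2$, and
the factor $4$ becomes $2$.

Given $X_i-X_1=y_i$ for $2\le i\le k$, the vector $X_1$ has potential
$V(x)+\sum_{i\ge2}V(x+y_i)$. So the inequality in \eqref{eq:steps} is again
\eqref{eq:BL} for the conditional law. Finally, for even $V$ the map
$(X_1,X_2)\mapsto(-X_2,-X_1)$ preserves the law, fixes $X_2-X_1$ and changes
the sign of $X_1+X_2$. Thus $\EE(X_1+X_2\mid X_2-X_1)=0$, and
$P_2(\mu)=\frac14\EE\langle X_1+X_2,e_1\rangle^2=\frac12\var_\mu(x_1)$.
\end{proof}

\subsection*{Gaussian tools}

The letters $g,g_1,g_2,\dots$ denote independent standard Gaussian variables.
Let $h_p$ be the Hermite polynomials, normalized by $\EE h_p(g)^2=1$, so that
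$h_p'=\sqrt p\,h_{p-1}$. If $\psi=\sum_p\alpha_ph_p$ and $(\zeta,\zeta')$ is a
jointly Gaussian pair of standard variables with correlation $\tau$, then
Mehler's formula gives
\begin{equation}\label{eq:mehler}
\EE\,\psi(\zeta)\psi(\zeta')=\sum_p\alpha_p^2\tau^p .
\end{equation}
We will need bounded substitutes for $h_2$ and $h_3$.

\begin{lemma}\label{lem:psi}
There are absolute constants $\e_0,C>0$ such that for $d\in\{2,3\}$ and
$0<\e\le\e_0$ there is a smooth $\psi:\RR\to\RR$, odd if $d=3$, with
$\var\psi(g)=1$, with $|\psi^{(p)}|\le C\e^{-3}$ for $0\le p\le4$, and with
\[
\EE(\psi-h_d)(g)^2+\EE(\psi'-h_d')(g)^2\le C\e^4 .
\]
\end{lemma}

\begin{proof}
Let $s(x)=\e^{-1}\sin(\e x)$. Then $|s|\le\min(|x|,1/\e)$, all derivatives of
$s$ are bounded by $1$, and we have $|s-x|\le\e^2|x|^3$ and
$|s'-1|\le\e^2x^2$. Hence $h_d\circ s$ satisfies both estimates and has
Gaussian variance $1+O(\e^2)$. Divide it by its standard deviation.
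\end{proof}

For a smooth $F:\RR^q\to\RR$, let $\|F\|$ be the largest supremum norm among
$F$ and its partial derivatives of order at most three. Let
$\Xi^1,\dots,\Xi^m$ be independent copies of a centered random vector in
$\RR^q$ whose coordinates are bounded by $M$, and let $G$ be the centered
Gaussian vector with the same covariance. Lindeberg's estimate reads
\begin{equation}\label{eq:lindeberg}
\Big|\EE F\Big(\frac1{\sqrt m}\sum_{j=1}^m\Xi^j\Big)-\EE F(G)\Big|
\le\frac{C(q)M^3}{\sqrt m}\|F\| .
\end{equation}
To see this, replace the summands by Gaussians one at a time. By Taylor's
formula and the equality of the first two moments, each replacement costs at
most $C(q)M^3m^{-3/2}\|F\|$.

\section{A tree of convex potentials}\label{sec:tree}

In this section we build the examples and establish the two properties on which
the lower bounds rest. Fix $k\ge2$. Here the constants $c,C>0$ depend only on
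$k$.

The data are a number $0<\beta<1$, numbers $\lambda_\ell\ge1/\beta$ for
$\ell\ge1$, and a smooth function $\psi:\RR\to\RR$ such that
\[
\var\psi(g)=1,\qquad |\psi^{(p)}|\le B\quad(0\le p\le4)
\]
for some $B\ge1$. Put
\[
m_\ell=\left\lceil(4B\lambda_\ell/\beta)^2\right\rceil,
\qquad w(r)=\sqrt{1+r^2}.
\]
Note that $m_\ell^{-1/2}\le\beta$, $|w'|\le1$ and
$w''(r)=(1+r^2)^{-3/2}\le1$.

We define functions $V_\ell$ on $\RR^{n_\ell}$ and probability measures
$\mu_\ell$ with densities proportional to $e^{-V_\ell}$. In each of these
spaces the first coordinate is called the \emph{root} and is denoted by $t$,
and its basis vector is denoted by $e$. Start with $n_0=1$ and $V_0(t)=t^2/2$.
For $\ell\ge1$ let
\[
b_\ell=\int\psi(t)\dd\mu_{\ell-1},\qquad
a_\ell=\left(\var_{\mu_{\ell-1}}\psi(t)\right)^{-1/2},\qquad
n_\ell=1+m_\ell n_{\ell-1}.
\]
We drop the index from $a_\ell,b_\ell,m_\ell,\lambda_\ell$ when the level is
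clear. Write a point of $\RR^{n_\ell}$ as $x=(t,x^1,\dots,x^m)$ with
$x^j\in\RR^{n_{\ell-1}}$. Let $t^j$ be the root of $x^j$, with basis vector
$e^j$. Set
\begin{equation}\label{eq:def}
\begin{gathered}
\Phi(x)=\frac a{\sqrt m}\sum_{j=1}^m\left(\psi(t^j)-b\right),\qquad
r(x)=\lambda\left(t-\Phi(x)\right),\\
V_\ell(x)=\frac\beta2t^2+w(r(x))+\sum_{j=1}^mV_{\ell-1}(x^j).
\end{gathered}
\end{equation}
The coordinates thus form a rooted tree, in which $t^1,\dots,t^m$ are the
children of $t$. If $\psi$ is odd, then by induction $b_\ell=0$ and $V_\ell$ is
even for all $\ell$.

Let $\widetilde\mu_\ell$ be the probability measure obtained by omitting the
term $\beta t^2/2$ in \eqref{eq:def}. Under $\widetilde\mu_\ell$ the variables
$x^1,\dots,x^m,r$ are independent, each $x^j$ has law $\mu_{\ell-1}$, and $r$
has density proportional to $e^{-w}$. We write $\EE_\ell$ and $\tE_\ell$ for
expectations when $X_1,\dots,X_k$ are independent with law $\mu_\ell$ and
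$\widetilde\mu_\ell$, respectively. The quantities $t_i,r_i,X_i^j,t_i^j$ refer
to the sample $X_i$.

The first property is that the root is nearly Gaussian, with an error which
does not accumulate from one level to the next.

\begin{lemma}\label{lem:law}
Assume that $\beta\le cB^{-5}$. Then all levels are well defined, and the
following hold.
\begin{enumerate}
\item[(a)] For $\ell\ge1$ we have $a_\ell\le2$ and $|a_\ell^2-1|\le CB^5\beta$.
Moreover, $\EE_\ell Y\le2\tE_\ell Y$ for every measurable $Y\ge0$.
\item[(b)] For $\ell\ge0$ and smooth $F:\RR^k\to\RR$,
\[
|\EE_\ell F(t_1,\dots,t_k)-\EE F(g_1,\dots,g_k)|\le CB^3\beta\|F\| .
\]
In particular, $\var_{\mu_\ell}(t)\ge\var_{\mu_\ell}(\cos t)\ge1/6$.
\item[(c)] Let $\ell\ge1$, and let $\xi$ be a measurable function on
$(\RR^{n_{\ell-1}})^k$ with $|\xi|\le4B$ and $\EE_{\ell-1}\xi=0$. Let $G$ be the
centered Gaussian vector whose covariance is that of
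\[
\Xi=\left(a_\ell(\psi(t_1)-b_\ell),\dots,a_\ell(\psi(t_k)-b_\ell),\xi\right)
\]
under $\EE_{\ell-1}$. At level $\ell$, put
$D=m^{-1/2}\sum_j\xi(X_1^j,\dots,X_k^j)$. Then for smooth
$F:\RR^{k+1}\to\RR$,
\[
|\EE_\ell F(t_1,\dots,t_k,D)-\EE F(G)|\le CB^3\beta\|F\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The estimate in (b) is trivial for $\ell=0$. Assume it at level $\ell-1$.
Applying it to $\psi$ and $\psi^2$ gives
$|\var_{\mu_{\ell-1}}\psi(t)-1|\le CB^5\beta\le1/2$. So $a_\ell$ is well defined
and satisfies the stated bounds. The rest of the inductive step uses only that
$a_\ell\le2$, which is why the constants do not depend on $\ell$.

Under $\widetilde\mu_\ell$ we have $t=\Phi+r/\lambda$, where $\Phi$ has mean
zero and variance one. For small $c$ it follows that
$\int t^2\dd\widetilde\mu_\ell\le2$, and hence
$\int e^{-\beta t^2/2}\dd\widetilde\mu_\ell\ge1-\beta$. Therefore the density
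$\omega$ of $\mu_\ell^{\otimes k}$ with respect to
$\widetilde\mu_\ell^{\otimes k}$ satisfies
\[
\omega\le(1-\beta)^{-k}\le1+2k\beta\le2,
\qquad
\tE_\ell|\omega-1|=2\tE_\ell(\omega-1)_+\le4k\beta .
\]
This completes (a), and shows that replacing $\EE_\ell$ by $\tE_\ell$ in (c)
costs at most $4k\beta\|F\|$. Under $\tE_\ell$,
\[
(t_1,\dots,t_k,D)=\frac1{\sqrt m}\sum_{j=1}^m\Xi^j+\frac1\lambda(r_1,\dots,r_k,0),
\]
where the $\Xi^j$ are independent copies of $\Xi$. They are centered and have
coordinates bounded by $4B$. Removing the last term costs at most
$C\|F\|/\lambda\le C\beta\|F\|$, and then \eqref{eq:lindeberg} gives (c). The
choice $\xi=0$ gives the estimate in (b) at level $\ell$.

Finally, $\var(\cos g)=\frac12(1-\exp(-1))^2>0.19$, and the cosine is
$1$-Lipschitz. This gives the last claim in (b).
\end{proof}

The second property concerns the Hessian. Put
\[
Q_\ell=\nabla^2V_\ell-\frac\beta2\,e\otimes e,
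\qquad
N(x)=e-\frac a{\sqrt m}\sum_{j=1}^m\psi'(t^j)e^j .
\]
A matrix evaluated at $x^j$ is understood to act on the $j$-th block of
coordinates.

\begin{lemma}\label{lem:hessian}
Under the assumption of Lemma \ref{lem:law}, for every $\ell\ge1$,
\begin{equation}\label{eq:Q}
Q_\ell(x)\succeq\frac\beta2\,e\otimes e+\lambda^2w''(r)\,N\otimes N
+\sum_{j=1}^mQ_{\ell-1}(x^j).
\end{equation}
Moreover,
\[
\frac\beta2\id\preceq Q_\ell\preceq\nabla^2V_\ell
\preceq12B^2\max(\lambda_1^2,\dots,\lambda_\ell^2)\,\id .
\]
In particular, $V_\ell$ is a smooth potential.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:def} twice, we find
\begin{align*}
\nabla^2V_\ell={}&\beta\,e\otimes e+\lambda^2w''(r)\,N\otimes N\\
&+\sum_{j=1}^m\Big(\nabla^2V_{\ell-1}(x^j)
-\frac{\lambda a\,w'(r)\psi''(t^j)}{\sqrt m}\,e^j\otimes e^j\Big).
\end{align*}
The coefficient of $e^j\otimes e^j$ has absolute value at most
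$2B\lambda/\sqrt m\le\beta/2$. This proves \eqref{eq:Q}. Since
$Q_0=1-\beta/2\ge\beta/2$, the lower bound on $Q_\ell$ follows by induction.

For the upper bound, iterate the displayed identity. It expresses
$\nabla^2V_\ell$ as a diagonal matrix with entries at most $2$, plus one term
$\lambda_v^2w''(r_v)N_v\otimes N_v$ for each vertex $v$ which is not a leaf. By
the Cauchy--Schwarz inequality, every vector $y$ satisfies
\[
\langle N_v,y\rangle^2\le2y_v^2+8B^2\sum_{u\text{ child of }v}y_u^2 .
\]
Each vertex has at most one parent, so the sum over $v$ is at most
$10B^2|y|^2$. The upper bound follows.
\end{proof}

\section{Failure of the multi-point inequality}\label{sec:failure}

In this section we prove Theorem \ref{thm:kappa} and the lower bounds in
Theorem \ref{thm:dimension}. Both follow from the next statement.

\begin{proposition}\label{prop:main}
Let $d\in\{2,3\}$, let $k>d$ be an integer, and let $d/k<\rho<1$. The data of
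Section \ref{sec:tree} can be chosen, with $\psi$ odd if $d=3$, so that for all
$L\ge0$
\begin{equation}\label{eq:main}
\EE_L\Big\langle\Big(\sum_{i=1}^k\nabla^2V_L(X_i)\Big)^{-1}e,e\Big\rangle\le2\rho^L,
\qquad \var_{\mu_L}(\cos t)\ge\frac16,
\end{equation}
and so that, for some $K=K(d,k,\rho)\ge1$,
\begin{equation}\label{eq:size}
\kappa(V_L)\le K\rho^{-L},\qquad n_L\le K^L\rho^{-L(L+1)/2}.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: the choice of data.} Define
\begin{equation}\label{eq:theta}
\theta(\psi)=\EE\Big(\frac1k\sum_{i=1}^k\psi'(g_i)\Big)^2
=\frac1k\,\EE\psi'(g)^2+\frac{k-1}k\left(\EE\psi'(g)\right)^2 .
\end{equation}
Since $\theta(h_d)=d/k$, Lemma \ref{lem:psi} provides an admissible $\psi$ with
$\theta(\psi)<\rho$. Fix it, together with $B$, and fix $0<\delta<1$ such that
$\theta(\psi)+B^2\delta<\rho$. Put
\[
\lambda_\ell=\beta^{-1}\rho^{-\ell/2},\qquad
Y=\Big(\frac1k\sum_{i=1}^k\psi'(t_i)\Big)^2 .
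\]
Then $0\le Y\le B^2$. By Lemma \ref{lem:law}(a) and (b), for all sufficiently
small $\beta$,
\begin{equation}\label{eq:contract}
a_\ell^2\left(\EE_{\ell-1}Y+B^2\delta\right)\le\rho\qquad\text{for every }\ell\ge1 .
\end{equation}
One more smallness condition on $\beta$, also independent of the level, will
appear in Step 3. Once $\beta$ is fixed, the variance bound in \eqref{eq:main}
is part of Lemma \ref{lem:law}. The bounds \eqref{eq:size} follow from Lemma
\ref{lem:hessian}, from $n_\ell\le2m_\ell n_{\ell-1}$, and from
$m_\ell\le17B^2\beta^{-4}\rho^{-\ell}$.

\medskip\noindent
\textbf{Step 2: a pointwise recursion.} Define
\[
\sigma_\ell=\Big\langle\Big(\sum_{i=1}^kQ_\ell(X_i)\Big)^{-1}e,e\Big\rangle
=\sup_{y\ne0}\frac{\langle e,y\rangle^2}{\sum_i\langle Q_\ell(X_i)y,y\rangle}.
\]
Fix $\ell\ge1$. Let $\sigma^j$ and $Y^j$ be the values of $\sigma_{\ell-1}$ and
$Y$ at $(X_1^j,\dots,X_k^j)$, and write $N_i=N(X_i)$. Sum \eqref{eq:Q} over the
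$k$ samples and use the definition of $\sigma^j$ in each block. This gives, for
every vector $y$,
\[
\sum_{i=1}^k\langle Q_\ell(X_i)y,y\rangle
\ge\sum_{i=1}^k\lambda^2w''(r_i)\langle N_i,y\rangle^2
+\sum_{j=1}^m\frac{\langle e^j,y\rangle^2}{\sigma^j}.
\]
On the other hand, the definition of $N$ gives
\[
\langle e,y\rangle=\frac1k\sum_{i=1}^k\langle N_i,y\rangle
+\frac a{\sqrt m}\sum_{j=1}^m\Big(\frac1k\sum_{i=1}^k\psi'(t_i^j)\Big)\langle e^j,y\rangle .
\]
Applying the Cauchy--Schwarz inequality to this sum of $k+m$ terms, we obtain
\begin{equation}\label{eq:recursion}
\sigma_\ell\le T+\frac{a^2}m\sum_{j=1}^mY^j\sigma^j,
\qquad
T=\frac1{k^2\lambda^2}\sum_{i=1}^k(1+r_i^2)^{3/2}.
\end{equation}

\medskip\noindent
\textbf{Step 3: averaging.} The variables $Y^j$ and $\sigma^j$ are dependent,
so we cannot simply take expectations in \eqref{eq:recursion}. Instead we prove
by induction that
\begin{equation}\label{eq:induction}
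\left(\EE_\ell(\sigma_\ell-\rho^\ell)_+^2\right)^{1/2}\le\delta\rho^\ell .
\end{equation}
This holds for $\ell=0$, because $\sigma_0=1/(k(1-\beta/2))\le1$. Assume it at
level $\ell-1$, and put
\[
U^j=\rho^{\ell-1}Y^j+B^2(\sigma^j-\rho^{\ell-1})_+\ \ge\ Y^j\sigma^j .
\]
Under $\tE_\ell$ the tuples $(X_1^j,\dots,X_k^j)$ are independent with law
$\mu_{\ell-1}^{\otimes k}$, so the $U^j$ are independent and identically
distributed. The induction hypothesis and \eqref{eq:contract} give
\[
a^2\,\tE_\ell U^j\le\rho^\ell,
\qquad
\big(\tE_\ell(U^j)^2\big)^{1/2}\le2B^2\rho^{\ell-1}.
\]
Hence, by \eqref{eq:recursion},
\[
(\sigma_\ell-\rho^\ell)_+\le T+a^2\Big|\frac1m\sum_{j=1}^m\big(U^j-\tE_\ell U^j\big)\Big| .
\]
Since $e^{-w}$ has finite moments of all orders,
$(\tE_\ell T^2)^{1/2}\le C\lambda_\ell^{-2}=C\beta^2\rho^\ell$. By independence,
the second term has $L^2$ norm at most
$8B^2\rho^{\ell-1}m^{-1/2}\le8B^2\beta\rho^{\ell-1}$. Lemma \ref{lem:law}(a) now
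yields
\[
\left(\EE_\ell(\sigma_\ell-\rho^\ell)_+^2\right)^{1/2}
\le\sqrt2\left(C\beta^2+8B^2\beta/\rho\right)\rho^\ell ,
\]
which is at most $\delta\rho^\ell$ for small $\beta$. This proves
\eqref{eq:induction}, and so $\EE_L\sigma_L\le2\rho^L$. As
$\nabla^2V_L\succeq Q_L$, the first bound in \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Apply Proposition \ref{prop:main} with $d+1$ points and $\rho=4/5$, taking
$d=2$ for $V$ and $d=3$ for $W$. Then $K$ is an absolute constant. If
$\kappa\ge K$, let $L$ be the largest integer with $K\rho^{-L}\le\kappa$.
Otherwise let $L=0$, and recall that $\kappa(V_0)=1$. In both cases
\[
\kappa(V_L)\le\kappa,\qquad\rho^L\le C/\kappa,\qquad\log n_L\le C\log^2(2\kappa).
\]
Now let $k\ge d+1$ be arbitrary, and put $q=\lfloor k/(d+1)\rfloor\ge k/8$. Let
$S_1,\dots,S_q$ be the sums of $\nabla^2V_L(X_i)$ over $q$ disjoint groups of
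$d+1$ samples. The matrix inverse is decreasing and convex, so
\[
\Big(\sum_{i=1}^k\nabla^2V_L(X_i)\Big)^{-1}\preceq(S_1+\dots+S_q)^{-1}
\preceq\frac1{q^2}\left(S_1^{-1}+\dots+S_q^{-1}\right).
\]
By \eqref{eq:main}, with an absolute constant $C$,
\begin{equation}\label{eq:energy}
\int\langle H_ke,e\rangle\dd\mu_L\le\frac{2\rho^L}q\le\frac C{k\kappa}.
\end{equation}
The even function $f=\cos t$ has $\nabla f=-(\sin t)e$, so
$\int\langle H_k\nabla f,\nabla f\rangle\dd\mu_L\le C/(k\kappa)$. Its variance is
at least $1/6$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:dimension}]
Take $d=2$ in the general case and $d=3$ in the even case. Fix $k>d$ and
$d/k<\rho<1$. Given $n$, let $L$ be the largest integer with
$K^L\rho^{-L(L+1)/2}\le n$. As $n\to\infty$,
\[
L\log(1/\rho)=(1+o(1))\sqrt{2\log(1/\rho)\log n}.
\]
Extend $V_L$ to $\RR^n$ by adding independent standard Gaussian coordinates.
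This does not affect \eqref{eq:main} or evenness. Testing \eqref{eq:k-point} on
$\cos t$ gives $\Gamma\ge\rho^{-L}/12$. It remains to let $\rho$ decrease to
$d/k$.
\end{proof}

\begin{remark}
Since $\var_{\mu_L}(t)\ge1/6$, the bound \eqref{eq:energy} also shows that
$\cov(\mu)\preceq CM_3$ fails for every constant $C$, and that
$\cov(\mu)\preceq CM_4$ fails even for even potentials. By \eqref{eq:steps},
the measures of Theorem \ref{thm:kappa} satisfy
$P_k(\mu)\le C\var_\mu(x_1)/(k\kappa)$ in the stated ranges of $k$. Thus
Pitman's estimator beats the sample mean by a factor of at least $c\kappa$.
\end{remark}

\section{Three points and an even potential}\label{sec:three}

In this section we prove Theorem \ref{thm:three}. Throughout, $k=3$ and the
constants are absolute. For an odd function $\psi=\sum_p\alpha_ph_p$ of
variance one, \eqref{eq:theta} becomes
$\theta(\psi)=\alpha_1^2+\frac13\sum_{p\ge3}p\alpha_p^2\ge1$. So the argument of
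Section \ref{sec:failure} gains nothing. The conditional variance, however,
still decreases at second order. We first compute this in a Gaussian model.

For $0\le v\le1/3$, let $G_v=(g_1,g_2,g_3,D)$ be the centered Gaussian vector
with
\[
\EE D^2=\EE Dg_i=\frac13-v\qquad(i=1,2,3).
\]
A bar denotes the average over $i=1,2,3$. Put
$\psi_v(y)=\EE\psi(y+\sqrt v\,g)$ and
\[
F_v(t_1,t_2,t_3,D)
=\Big(\frac13\sum_{i=1}^3\left(\psi(t_i)-\psi_v(t_i-\bar t+D)\right)\Big)^2 .
\]

\begin{lemma}\label{lem:gauss}
Let $\psi$ be given by Lemma \ref{lem:psi} with $d=3$. Then for $0\le v\le1/3$,
\[
\EE F_v(G_v)\le v-\frac23v^2+C\e^4 .
\]
\end{lemma}

\begin{proof}
Put $Z=\bar g-D$ and $y_i=g_i-Z$. Then $\EE Z^2=\EE Zg_i=v$. It follows that
$Z$ is independent of $y=(y_1,y_2,y_3)$, that $\EE y_iy_j=\delta_{ij}-v$, and
that $\psi_v(y_i)=\EE(\psi(g_i)\mid y)$. Let $Z'$ be a copy of $Z$ independent
of $(y,Z)$. Then $g_i$ and $y_j+Z'$ are standard Gaussians with correlation
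$\delta_{ij}-v$. By \eqref{eq:mehler},
\[
\EE\,\psi_v(y_i)\psi_v(y_j)=\EE\,\psi(g_i)\psi(y_j+Z')
=\sum_p\alpha_p^2(\delta_{ij}-v)^p .
\]
Conditional expectation is an orthogonal projection, $\alpha_0=0$ and
$\sum_p\alpha_p^2=1$. Therefore
\begin{align*}
\EE F_v(G_v)&=\frac13-\frac19\sum_{i,j}\EE\,\psi_v(y_i)\psi_v(y_j)\\
&=\sum_p\alpha_p^2\,\frac{1-(1-v)^p-2(-v)^p}3 .
\end{align*}
For $p=3$ the fraction equals $v-v^2+v^3$, which lies between $0$ and
$v-\frac23v^2$. For every other $p$ it is at most $1$, and
$\sum_{p\ne3}\alpha_p^2\le\EE(\psi-h_3)(g)^2\le C\e^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Fix an integer $L\ge1$ and a small absolute constant $c_0>0$. Take $\psi$ from
Lemma \ref{lem:psi} with $d=3$, and use the data
\[
\e=c_0/L,\qquad B=C\e^{-3},\qquad\beta=c_0B^{-5}L^{-2},\qquad
\lambda_\ell=1/\beta .
\]
The potentials $V_\ell$ are even, and $n_L\le(CL)^{CL}$.

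Call a function of $X_1,X_2,X_3$ \emph{invariant} if it depends only on
$X_2-X_1$ and $X_3-X_1$. At each level we define an invariant approximation
$D_\ell$ of $\bar t$ and a number $v_\ell\in[0,1/3]$. Let $D_0=0$ and
$v_0=1/3$. For $\ell\ge1$, consider the following functions of three samples
from $\mu_{\ell-1}$:
\[
\Psi_\ell=\frac{a_\ell}3\sum_{i=1}^3\psi(t_i),\qquad
\xi_\ell=\EE_{\ell-1}\left(\Psi_\ell\mid X_2-X_1,X_3-X_1\right).
\]
Both are centered, and we choose a version of $\xi_\ell$ bounded by $2B$. Set
\[
v_\ell=\EE_{\ell-1}(\Psi_\ell-\xi_\ell)^2,\qquad
D_\ell=\frac1{\sqrt m}\sum_{j=1}^m\xi_\ell(X_1^j,X_2^j,X_3^j).
\]
The function $D_\ell$ is invariant. Permuting the samples preserves both
$\Psi_\ell$ and the $\sigma$-algebra generated by the differences, so it
preserves $\xi_\ell$. Since $\EE_{\ell-1}\Psi_\ell^2=1/3$, we get
\[
\EE_{\ell-1}\,\xi_\ell\,a_\ell\psi(t_i)=\EE_{\ell-1}\,\xi_\ell\Psi_\ell
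=\EE_{\ell-1}\,\xi_\ell^2=\frac13-v_\ell .
\]
Thus the Gaussian vector of Lemma \ref{lem:law}(c) is exactly $G_{v_\ell}$. As
$\|F_v\|\le CB^2$, that lemma gives
\begin{equation}\label{eq:compare}
\EE_\ell F_{v_\ell}(t_1,t_2,t_3,D_\ell)\le\EE F_{v_\ell}(G_{v_\ell})+CB^5\beta .
\end{equation}
This also holds for $\ell=0$, where the two vectors have the same law.

Each $t_i-\bar t+D_\ell$ is invariant, and $\xi_{\ell+1}$ is the best invariant
approximation of $\Psi_{\ell+1}$ in $L^2$. Hence
$v_{\ell+1}\le a_{\ell+1}^2\EE_\ell F_{v_\ell}(t_1,t_2,t_3,D_\ell)$. Combining
this with \eqref{eq:compare}, Lemma \ref{lem:gauss} and Lemma
\ref{lem:law}(a), we obtain for small $c_0$
\[
v_{\ell+1}\le v_\ell-\frac23v_\ell^2+C(\e^4+B^5\beta)
\le v_\ell-\frac23v_\ell^2+\frac3{(L+9)^2}.
\]
We claim that $v_\ell\le3/(\ell+9)$ for $0\le\ell\le L$. This is true for
$\ell=0$. The map $v\mapsto v-\frac23v^2$ is increasing on $[0,1/3]$, so if the
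claim holds for some $\ell<L$, then with $u=\ell+9$,
\[
v_{\ell+1}\le\frac3u-\frac6{u^2}+\frac3{u^2}\le\frac3{u+1}.
\]

Finally, $t_1-(\bar t-D_L)$ is invariant, so
$P_3(\mu_L)\le\EE_L(\bar t-D_L)^2$. Under $\tE_L$,
\[
\bar t-D_L=\frac1{\sqrt m}\sum_{j=1}^m(\Psi_L-\xi_L)(X_1^j,X_2^j,X_3^j)
+\frac{\bar r}\lambda
\]
is a sum of independent centered terms. By Lemma \ref{lem:law},
\[
P_3(\mu_L)\le2\left(v_L+C\beta^2\right)\le\frac CL,
\qquad\var_{\mu_L}(t)\ge\frac16 .
\]
For large $n$, take $L=\lfloor c\log n/\log\log n\rfloor$ with $c$ so small that
$n_L\le n$, and add independent Gaussian coordinates. This changes neither
quantity. For bounded $n$ the Gaussian measure will do, after increasing $C$.
\end{proof}

\section{An upper bound in fixed dimension}\label{sec:upper}

In this section we complete the proof of Theorem \ref{thm:dimension}. The
constant $\Gamma_k(V)$ is invariant under affine changes of variables, so we
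may assume that $\mu$ is centered with identity covariance. We use two known
facts about such log-concave measures. First, every one-dimensional marginal has
density at most $1$ and gives mass at least $\exp(-1)$ to $[0,\infty)$
\cite[Section 5]{LV}. Second, the Poincar\'e constant $C_P$ of $\mu$ is at most
$C\log(2n)$, by a theorem of Klartag \cite{Klartag}.

\begin{lemma}\label{lem:tail}
There is $\Lambda\le Ck^2n^2$, with $C$ an absolute constant, such that
$\sum_{i=2}^k\nabla^2V(X_i)\preceq\Lambda\id$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We begin with a bound on the gradient; see \cite{EGT} for estimates of this
kind. Integration by parts gives $\int\langle\nabla V(x),x-y\rangle\dd\mu(x)=n$
for every $y$. Taking $y$ to be the minimizer of $V$ and using convexity, we get
$\int(V-\min V)\dd\mu\le n$. So the closed convex set $\{V\le\min V+10n\}$ has
measure at least $9/10$. For each unit vector $u$, the half-space
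$\{\langle x,u\rangle\ge1/10\}$ has measure at least $\exp(-1)-1/10>1/10$. By
separation, our set contains every $y$ with $|y|\le1/10$. For such $y$,
convexity gives
\[
\langle\nabla V(x),y\rangle\le V(y)-V(x)+\langle\nabla V(x),x\rangle
\le10n+\langle\nabla V(x),x\rangle .
\]
Maximizing over $y$ and integrating, we find $\int|\nabla V|\dd\mu\le110n$.

Put $R=440kn$ and $\Theta(p)=p\,(1+|p|^2/R^2)^{-1/2}$. Then $|\Theta|\le R$ and
$D\Theta(p)\succeq(1+|p|^2/R^2)^{-3/2}\id$. The field $\Theta(\nabla V)$ is
bounded and has nonnegative divergence, so integration by parts with a cutoff
gives
\[
\frac13\int_{\{|\nabla V|\le R\}}\Delta V\dd\mu
\le\int\operatorname{div}\left(\Theta(\nabla V)\right)\dd\mu
=\int\langle\Theta(\nabla V),\nabla V\rangle\dd\mu\le110nR .
\]
By Markov's inequality, each of the events
\[
\max_{2\le i\le k}|\nabla V(X_i)|>R,
\qquad
\sum_{i=2}^k\Delta V(X_i)\mathbf 1_{\{|\nabla V(X_i)|\le R\}}>1320\,knR
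\]
has probability at most $1/4$. Since $\nabla^2V\preceq(\Delta V)\id$, we may
take $\Lambda=1320\,knR$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:dimension}]
By Lemma \ref{lem:tail},
\[
H_k\succeq\frac12(\nabla^2V+\Lambda\id)^{-1}.
\]
Write $\mathcal Lu=\Delta u-\langle\nabla V,\nabla u\rangle$ for smooth
compactly supported $u$. Bochner's identity and the Poincar\'e inequality give,
respectively,
\[
\int\langle\nabla^2V\,\nabla u,\nabla u\rangle\dd\mu\le\int(\mathcal Lu)^2\dd\mu,
\qquad
\int|\nabla u|^2\dd\mu\le C_P\int(\mathcal Lu)^2\dd\mu .
\]
Integrating by parts and applying the Cauchy--Schwarz inequality with the
matrix $\nabla^2V+\Lambda\id$, we obtain
\[
\Big(\int f\,\mathcal Lu\dd\mu\Big)^2
\le2(1+\Lambda C_P)\int\langle H_k\nabla f,\nabla f\rangle\dd\mu
\int(\mathcal Lu)^2\dd\mu .
\]
The functions $\mathcal Lu$ are dense in the mean-zero subspace of $L^2(\mu)$
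(see \cite{CEFM}). Therefore
$\Gamma_k(V)\le2(1+\Lambda C_P)\le Ck^2n^2\log(2n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKU}
S. Armeniakos, A. V. Kolesnikov and J. Ulivelli,
\emph{A centroaffine perspective on improved Brascamp--Lieb and dimensional
Brunn--Minkowski inequalities}, arXiv:2611.08283 (2026).

\bibitem{BL75}
H. J. Brascamp and E. H. Lieb,
\emph{Some inequalities for Gaussian measures and the long-range order of the
one-dimensional plasma}, in \emph{Functional Integration and its Applications}
(A. M. Arthurs, ed.), Clarendon Press, 1975, pp. 1--14.

\bibitem{BL76}
H. J. Brascamp and E. H. Lieb,
\emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,
including inequalities for log concave functions, and with an application to the
diffusion equation}, J. Funct. Anal. \textbf{22} (1976), 366--389.

\bibitem{CEFM}
D. Cordero-Erausquin, M. Fradelizi and B. Maurey,
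\emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex
sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

\bibitem{CLR}
D. Cordero-Erausquin, G. V. Livshyts and L. Rotem,
\emph{Remarks on the Brascamp--Lieb inequality}, arXiv:2610.34289 (2026).

\bibitem{CR}
D. Cordero-Erausquin and L. Rotem,
\emph{Improved log-concavity for rotationally invariant measures of symmetric
convex sets}, Ann. Probab. \textbf{51} (2023), 987--1003.

\bibitem{EGT}
A. Eskenazis, A. Giannopoulos and N. Tziotziou,
\emph{Functional perimeter and the dimensional Brunn--Minkowski inequality for
log-concave measures}, arXiv:2605.02747 (2026).

\bibitem{KLR}
A. M. Kagan, Yu. V. Linnik and C. R. Rao,
\emph{On a characterization of the normal law based on a property of the sample
average}, Sankhy\=a Ser. A \textbf{27} (1965), 405--406.

\bibitem{KYBM}
A. M. Kagan, T. Yu, A. Barron and M. Madiman,
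\emph{Contribution to the theory of Pitman estimators}, arXiv:1302.3238 (2013).

\bibitem{Klartag}
B. Klartag,
\emph{Logarithmic bounds for isoperimetry and slices of convex sets},
Ars Inven. Anal. (2023), Paper No. 4.

\bibitem{KU}
A. V. Kolesnikov and J. Ulivelli,
\emph{A logarithmic Brascamp--Lieb variance inequality}, arXiv:2610.21669 (2026).

\bibitem{LV}
L. Lov\'asz and S. Vempala,
\emph{The geometry of logconcave functions and sampling algorithms},
Random Structures Algorithms \textbf{30} (2007), 307--358.

\bibitem{OpenAI}
OpenAI, \emph{The logarithmic Brunn--Minkowski conjecture}, preprint (2026),
\texttt{github.com/openai/math}.

\bibitem{Pitman}
E. J. G. Pitman,
\emph{The estimation of the location and scale parameters of a continuous
population of any given form}, Biometrika \textbf{30} (1939), 391--421.

\end{thebibliography}
\end{document}
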